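# A Large-Dimensional Efficiency Bound for ESPRIT-Type DoA Estimation: Sharp Threshold and an Optimal Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** ESPRIT estimates directions of arrival (DoAs) from the shift between identical subarrays whose response need not be known. We determine the best accuracy that this information allows when the number of sensors $N$ and the number of snapshots $T$ grow with $N/T\to c$. For $m$ subarrays and any fixed number of possibly correlated or closely spaced sources, we find the exact local minimax mean square error. It is the classical Cramér–Rao formula evaluated at two shrunken Gram matrices, and it strictly exceeds the Cramér–Rao bound. We also find the sharp threshold below which no estimator is consistent, and construct an estimator that attains the bound everywhere above it. For closely spaced sources it suffices that the *average* signal eigenvalue exceed $\sqrt{c/m}$, whereas the guarantees for subspace methods require the *smallest* to exceed $\sqrt c$. The main tool is a conditional Stein identity that bounds the Fisher information of a spiked matrix model without computing its posterior distribution.

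## I. Introduction

Most methods for DoA estimation need a calibrated array. ESPRIT [2] and its multiple-invariance version [3] need only that the array consist of translated copies of one subarray. For a fixed array and $T\to\infty$, their performance and the relevant Cramér–Rao bound (CRB) are well understood [3]–[5].

When $N/T\to c>0$, sample eigenvectors are biased and undergo a phase transition [6]. Wang, Yang, Mai, Ling, Liao and Qiu [1] showed that ESPRIT is then generally inconsistent, and gave a consistent correction, G-ESPRIT. Like the analysis of G-MUSIC [7], theirs assumes that every signal eigenvalue, in units of the noise power, exceeds $\sqrt c$. They close by asking how far these estimators are from the CRB.

Behind that question lie two more basic ones. Is the CRB attainable at all? The unknown subarray response has a growing number of parameters, as in the Neyman–Scott problem [10]. And is the threshold $\sqrt c$ a property of the problem, or only of the sample covariance matrix?

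Our contributions are the following.

1. Theorem 1 gives the exact asymptotic minimax error of DoA estimation by rotational invariance. It shows that the CRB is not attainable for any $c>0$.
2. Theorem 2 shows that the threshold in Theorem 1 is sharp. The threshold applies to clusters of sources, and an arbitrarily weak source can be located if its cluster is strong enough.
3. Theorem 4 gives one estimator that attains the bound throughout the region above the threshold.

The closest mathematical work concerns multi-view spiked models. Our fixed-point equations (3) are a Gaussian case of those for the matrix tensor product model [11], [12]. Sharp spectral thresholds for correlated spiked models were proved in [13], [14]. These works treat detection and recovery of the long singular vectors, and [13] also estimates signal strengths consistently. They do not determine the optimal error of a finite-dimensional parameter at the scale $T^{-1/2}$. Efficiency results at that scale, such as [15], [16], concern regimes where the singular vectors can be estimated consistently, which is impossible here. Non-asymptotic stability bounds for ESPRIT itself are given in [8], [9].

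*Organization of the paper:* Section II gives the model. Section III states the limits and proves the lower bound. Section IV presents the estimator, Section V evaluates the formulas, and Section VI concludes. The remaining proofs are in the appendices.

*Notation:* $M^*$, $M^\dagger$, $\|M\|$ and $\|M\|_F$ denote the conjugate transpose, pseudoinverse, spectral norm and Frobenius norm. The norm of a tuple of matrices is its Euclidean norm. We write $M=O_*(a_T)$ if $\|M\|/a_T$ is bounded in every $L^p$. An event is *overwhelming* if it fails with probability $O(T^{-p})$ for every $p$.

## II. System Model and Preliminaries

### A. System Model

There are $m\ge2$ equally displaced copies of a subarray of $n$ sensors, so $N=mn$. Subarray $j$ records
$$X_j=AD^jS+Z_j\in\mathbb C^{n\times T},\qquad j=0,\dots,m-1,\tag{1}$$
where $D=\operatorname{diag}(e^{\imath\omega_1},\dots,e^{\imath\omega_K})$. The phase shifts $-\pi<\omega_1<\dots<\omega_K<\pi$ represent the DoAs. The response $A\in\mathbb C^{n\times K}$ is unknown, with Gram matrix $G=A^*A\succ0$. The columns of $S$ are i.i.d. $\mathcal{CN}(0,P)$, with $P\succ0$ unknown. The noise is independent of $S$ and has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries. We take $K$ and $\sigma^2$ as known and write $\vartheta=(\omega,G,P)$.

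**Assumption 1 (Large arrays).** $K$ and $m$ are fixed, and $n/T\to\gamma\in(0,\infty)$. Thus $c=m\gamma$.

The uniform linear array (ULA) of [1], cut into $m$ consecutive blocks, is a special case, with subarray distance $\Delta=n$ and $\omega_k=n\theta_k$ modulo $2\pi$.

### B. ESPRIT and the Cramér–Rao Bound

Define the *core* $B=(B_0,\dots,B_{m-1})$ by
$$B_j=\sigma^{-1}G^{1/2}D^jP^{1/2}.$$
The eigenvalues $\ell_1\ge\dots\ge\ell_K$ of $\sum_jB_j^*B_j$ are the signal eigenvalues of the whole array, divided by $\sigma^2$. The guarantee for G-ESPRIT requires them to be distinct and $\ell_K>\sqrt c$.

For $G',P'\succ0$, define a real symmetric matrix $J(G',P')$ by
$$h^{\mathsf T}J(G',P')h=\frac2{\sigma^2}\min_{E_1,E_2\in\mathbb C^{K\times K}}\sum_j\big\|G'^{1/2}\big(\imath jD^j\operatorname{diag}(h)+E_1D^j+D^jE_2\big)P'^{1/2}\big\|_F^2.\tag{2}$$
If the bracket vanishes for $j=0,1$, then $E_2=-E_1$ and $\imath D\operatorname{diag}(h)+E_1D-DE_1=0$. This forces $h=0$ and $E_1$ diagonal. Hence $J\succ0$, and $J$ is continuous because the kernel has constant dimension.

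The CRB for deterministic signals is $J(G,P)^{-1}/T$. For Gaussian signals [4], [5] it is $J(G,P_0)^{-1}/T$, where
$$P_0^{-1}=P^{-1}+\sigma^2P^{-1}\Big(\sum_jD^{-j}GD^j\Big)^{-1}P^{-1}.$$

### C. Clusters and Effective Gram Matrices

**Definition 1 (Clusters).** Join sources $k$ and $k'$ if $G_{kk'}\ne0$ or $P_{kk'}\ne0$. A *cluster* is a connected component $\mathcal C$ of this graph. Each $B_j$ is block diagonal, with blocks $B_j^{\mathcal C}$. The *strength* of $\mathcal C$ is
$$\kappa_{\mathcal C}=\Big\|\sum_jB_j^{\mathcal C}\otimes\overline{B_j^{\mathcal C}}\Big\|.$$

Equivalently, $\kappa_{\mathcal C}$ is the operator norm of $H\mapsto\sum_jB_j^{\mathcal C}HB_j^{\mathcal C*}$ for the Frobenius norm. Testing on $H=I$ shows that $\kappa_{\mathcal C}$ is at least the average signal eigenvalue of the cluster.

**Assumption 2 (Strong clusters).** $\kappa_{\mathcal C}>\sqrt\gamma$ for every cluster.

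**Lemma 1 (Effective Gram matrices).** *Assumption 2 defines an open set of $(\vartheta,\gamma)$. On this set, the equations*
$$\begin{aligned}G_\star^{-1}&=G^{-1}+\gamma\sigma^2\,G^{-1}\Big(\sum_jD^jP_\star D^{-j}\Big)^{-1}G^{-1},\\ P_\star^{-1}&=P^{-1}+\sigma^2\,P^{-1}\Big(\sum_jD^{-j}G_\star D^j\Big)^{-1}P^{-1}\end{aligned}\tag{3}$$
*have a unique positive definite solution, which is continuous in $(\vartheta,\gamma)$.*

The proof is in Appendix B-A. We write $J_\star=J(G_\star,P_\star)$.

## III. Limits of Rotational Invariance for Large Arrays

### A. The exact error and the threshold

**Theorem 1 (Large-dimensional efficiency bound).** *Let Assumptions 1 and 2 hold at $\vartheta$. For $b\in\mathbb R^K$, let*
$$\mathcal R_T(\varepsilon)=\inf_{\hat\omega}\ \sup\ \mathbb E\big(b^{\mathsf T}(\hat\omega-\omega')\big)^2.$$
*The infimum is over all estimators, possibly randomized. The supremum is over true parameters $(\omega',A',P')$ with $\|(\omega',A'^*A',P')-\vartheta\|\le\varepsilon$. Then*
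$$\lim_{\varepsilon\to0}\liminf_{T\to\infty}T\mathcal R_T(\varepsilon)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}T\mathcal R_T(\varepsilon)=b^{\mathsf T}J_\star^{-1}b.$$

The lower bound is proved in Section III-C. The upper bound follows from Theorem 4 and the continuity of $J_\star$.

**Theorem 2 (Impossibility below the threshold).** *Let Assumption 1 hold, and suppose $\kappa_{\mathcal C}<\sqrt\gamma$ for some cluster. Add to all its phases a common unknown shift $t$, uniform on a small interval $[-\varepsilon,\varepsilon]$. Draw $A$ uniformly subject to $A^*A=G$. Then, for every estimator, every $k\in\mathcal C$ and every $x>0$,*
$$\limsup_{T\to\infty}\ \mathbb P\Big(\min_{k'}|\hat\omega_{k'}-\omega_k-t|\le x\Big)\le\Big(1-\frac{\kappa_{\mathcal C}}{\sqrt\gamma}\Big)^{-|\mathcal C|^2}\sqrt{\frac{Kx}{\varepsilon}}.$$

The proof is in Appendix B-B. Taking $x$ small shows that no source of such a cluster can be located consistently throughout a neighborhood of $\vartheta$.

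**Remark 1 (Gap from the CRB).** At $\gamma=0$, (3) gives $(G_\star,P_\star)=(G,P_0)$, which is the classical bound. For $\gamma>0$ it gives $G_\star\prec G$ and $P_\star\prec P_0$. Hence $J_\star^{-1}\succ J(G,P_0)^{-1}$.

**Remark 2 (Special case: one source).** Here $\kappa_{\mathcal C}=\ell$, and (3) gives $G_\star/G=\frac{\ell^2-\gamma}{\ell(\ell+\gamma)}$ and $P_\star/P=\frac{\ell^2-\gamma}{\ell(\ell+1)}$. Therefore
$$J_\star^{-1}=\underbrace{\frac{6(\ell+1)}{(m^2-1)\ell^2}}_{T\cdot\mathrm{CRB}}\cdot\frac{1+\gamma/\ell}{(1-\gamma/\ell^2)^2}.\tag{4}$$

**Remark 3 (Scope).** The lower bounds concern estimators that do not know the subarray response. They cover ESPRIT and G-ESPRIT with $\Delta=n$ and selections made of whole blocks, even on a ULA. Indeed, these estimators are unchanged by $X_j\mapsto OX_j$ for unitary $O$, so their law depends on $A$ only through $G$. The bounds do not cover methods that use a calibrated response, such as MUSIC.

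### B. A conditional Stein identity

Put $Y_j=X_j/(\sigma\sqrt T)$, $n_1=n$, $n_2=T$ and $\nu_s=n_s/T$. We call $s\in\{1,2\}$ a *side* and write $\bar s=3-s$. The *Gaussian model* with core $B$ is
$$Y_j=F_1B_jF_2^*+W_j.\tag{5}$$
Here $F_s\in\mathbb C^{n_s\times K}$ has $\mathcal{CN}(0,1/n_s)$ entries, $W_j$ has $\mathcal{CN}(0,1/T)$ entries, and all entries are independent. This is (1) with a Gaussian prior on $A$.

To treat matrices and their adjoints together, we use *letters* $\alpha\in\{j,\bar j\}$. The letter $j$ has left and right sides $(l,r)=(1,2)$, and $\bar j$ has sides $(2,1)$. For any tuple $M$, set $M_{\bar j}=M_j^*$.

A *word* is a sequence $w=\alpha_1\cdots\alpha_a$ with $r(\alpha_i)=l(\alpha_{i+1})$. Its length is $|w|=a$ and its sides are $l(w)=l(\alpha_1)$ and $r(w)=r(\alpha_a)$. There is one empty word for each side. Put $w^*=\bar\alpha_a\cdots\bar\alpha_1$ and $\nu_w=\prod_i\nu_{l(\alpha_i)}$.

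We use the Wick polynomials of free probability [21]. In $W_{\alpha_1}\cdots W_{\alpha_a}$, choose a set of disjoint adjacent pairs and replace each pair $W_\alpha W_\beta$ by
$$-\mathbb E[W_\alpha W_\beta]=-\nu_{r(\alpha)}1_{\{\beta=\bar\alpha\}}I.$$
Let $\Pi_w$ be the sum over all choices, including the empty one. For an empty word, $\Pi_w=I$. The definition gives $\Pi_w^*=\Pi_{w^*}$ and, for any derivation $\partial$,
$$W_\alpha\Pi_w=\Pi_{\alpha w}+\nu_{r(\alpha)}1_{\{w=\bar\alpha w'\}}\Pi_{w'},\qquad \partial\Pi_w=\sum_{w=w_1\alpha w_2}\Pi_{w_1}(\partial W_\alpha)\Pi_{w_2}.\tag{6}$$
Finally, put $p_w=\Pi_wF_{r(w)}$ and $\xi_w=F_{l(w)}^*\Pi_wF_{r(w)}$. Lemma 2 in Appendix A shows that distinct words give asymptotically orthogonal quantities.

**Theorem 3 (Conditional Stein identity).** *In model (5), for a word $v$ with $l(v)=s$, let*
$$\zeta_v=F_s^*\Pi_v-\nu_s^{-1}\sum_{l(\alpha)=s}B_\alpha F_{\bar s}^*\Pi_{\bar\alpha v}.$$
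*The following hold uniformly over bounded tuples $B$.*

1. *If $v$ is nonempty, then $\mathbb E[\zeta_vF_{r(v)}\mid Y]=O_*(1/T)$.*
2. *If $g$ is a function of $Y$ with $\|g\|\le1$, then $\mathbb E\|\zeta_vg\|^2=O(1/T)$.*

*Proof.* Use the entries of $F_s$, and of $W_\alpha$ with $l(\alpha)=s$, as complex coordinates. With Wirtinger derivatives, define
$$\mathcal D_{ia}=\frac{\partial}{\partial(F_s)_{ia}}-\sum_{l(\alpha)=s}\sum_t(B_\alpha F_{\bar s}^*)_{at}\frac{\partial}{\partial(W_\alpha)_{it}}.$$
This operator annihilates $Y$ and its complex conjugate. Its coefficients do not involve the variables being differentiated. Gaussian integration by parts against test functions of $Y$ therefore gives, for every polynomial $\varphi$,
$$\mathbb E[\Psi_{ai}\,\varphi\mid Y]=n_s^{-1}\mathbb E[\mathcal D_{ia}\varphi\mid Y],\qquad \Psi=F_s^*-\nu_s^{-1}\sum_{l(\alpha)=s}B_\alpha F_{\bar s}^*W_{\bar\alpha}.\tag{7}$$
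The coefficients of $\varphi$ may be bounded functions of $Y$, which are treated as constants.

For a vector $y$, the two identities in (6) give
$$\Psi\Pi_vy=\zeta_vy-\sum_\alpha1_{\{v=\alpha v_2\}}B_\alpha F_{\bar s}^*\Pi_{v_2}y,\tag{8}$$
$$\frac1{n_s}\sum_i\big[(\mathcal D_{ia}\Pi_v)y\big]_i=-\sum_{v=v_1\alpha v_2,\ l(\alpha)=s}\frac{\operatorname{tr}\Pi_{v_1}}{n_s}\big[B_\alpha F_{\bar s}^*\Pi_{v_2}y\big]_a.\tag{9}$$
The term of (9) with $v_1$ empty equals the $a$-th entry of the last term of (8), so the two cancel in (7). If $y=O_*(1)$, the other terms of (9) are $O_*(1/T)$, because $\operatorname{tr}\Pi_{v_1}=O_*(1)$ by Lemma 2(a).

For part 1, let $y$ be a column of $F_{r(v)}$, take $\varphi=[\Pi_vy]_i$, and sum over $i$. Differentiating $y$ adds either zero or $n_s^{-1}\operatorname{tr}\Pi_v=O_*(1/T)$.

For part 2, let $\chi=[\zeta_vg]_a$, take $\varphi=[\Pi_vg]_i\bar\chi$, and sum over $i$. This gives
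$$\mathbb E|\chi|^2=n_s^{-1}\,\mathbb E\sum_i[\Pi_vg]_i\,\mathcal D_{ia}\bar\chi+O(1/T).$$
The sum is a derivative of $\bar\chi$ in a direction of spectral norm $O_*(1)$, so it is $O_*(1)$. ∎

### C. Proof of the lower bound in Theorem 1

In the proofs we solve (3) with $n/T$ in place of $\gamma$. By Lemma 1 this changes the solution by $o(1)$. Put
$$Q_1=G^{-1/2}G_\star G^{-1/2},\qquad Q_2=P^{-1/2}P_\star P^{-1/2},$$
$$\Phi_s(H)=\sum_{l(\alpha)=s}B_\alpha HB_\alpha^*,\qquad\Gamma_s=\big(\nu_sI+\Phi_s(Q_{\bar s})\big)^{-1}.$$
Then (3) becomes
$$Q_s=I-\nu_s\Gamma_s=\Phi_s(Q_{\bar s})\Gamma_s.\tag{10}$$

*The least favorable direction.* Let $\mathcal T$ be the real vector space of tuples
$$\delta_j=E_1B_j+B_jE_2+\sigma^{-1}G^{1/2}\,\imath jD^j\operatorname{diag}(h)\,P^{1/2}.$$
By Section II-B, $\delta$ determines $h=h(\delta)$. Give $\mathcal T$ the inner product
$$\langle\delta,\delta'\rangle_Q=2\Re\sum_j\operatorname{tr}(\delta_j^*Q_1\delta_j'Q_2).$$
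By (2), $h^{\mathsf T}J_\star h$ is the minimum of $\|\delta\|_Q^2$ subject to $h(\delta)=h$. Let $\delta^b\in\mathcal T$ represent the linear functional $\delta\mapsto b^{\mathsf T}h(\delta)$. Then
$$\|\delta^b\|_Q^2=b^{\mathsf T}h(\delta^b)=b^{\mathsf T}J_\star^{-1}b.\tag{11}$$
Since $\delta^b$ is orthogonal to all tuples $(EB_j)$ and $(B_jE)$,
$$\sum_{l(\alpha)=s}B_\alpha^*Q_s\delta^b_\alpha=0,\qquad s=1,2.\tag{12}$$

*An expansion.* Let $L_w=\Gamma_{l(\alpha_1)}B_{\alpha_1}\cdots\Gamma_{l(\alpha_a)}B_{\alpha_a}$, with $L_w=I$ for empty $w$. For $l(v)=s$, (10) gives
$$F_s^*\Pi_v=Q_sF_s^*\Pi_v+\sum_{l(\alpha)=s}\Gamma_sB_\alpha F_{\bar s}^*\Pi_{\bar\alpha v}+(I-Q_s)\zeta_v.$$
Iterating to depth $d$, with all sums restricted to $l(w)=s$, we obtain
$$F_s^*\Pi_v=\sum_{|w|\le d}L_wQ_{r(w)}F_{r(w)}^*\Pi_{w^*v}+\sum_{|w|=d+1}L_wF_{r(w)}^*\Pi_{w^*v}+\sum_{|w|\le d}L_w(I-Q_{r(w)})\zeta_{w^*v}.\tag{13}$$
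Define the real random variable
$$\mathcal S_d(\delta)=\sum_\alpha\ \sum_{|w|,|w'|\le d}\operatorname{tr}\big(\delta_\alpha^*L_wQ_{r(w)}\,\xi_{w^*\alpha w'}\,Q_{r(w')}L_{w'}^*\big),\tag{14}$$
where $l(w)=l(\alpha)$ and $l(w')=r(\alpha)$. By (12) and Lemma 3, there is $\lambda<1$ such that
$$\sqrt T\,\|\mathcal S_d(\delta^b)\|_{L^2}=\|\delta^b\|_Q+O(\lambda^d)+o(1).\tag{15}$$

*The information bound.* Assume $b\neq0$, and let $(h,E_1,E_2)$ generate $\delta^b$. For $|t|\le T^{-1/4}$, take phases $\omega+th$ and
$$A=F_1(I+tE_1)G^{1/2},\qquad S=\sqrt T\,P^{1/2}(I+tE_2)F_2^*.$$
This is model (5) with a smooth core $B(t)$ satisfying $B(0)=B$ and $\dot B(0)=\delta^b$. The score of $Y$ for the parameter $t$ is
$$T\,\mathbb E\Big[\sum_\alpha\operatorname{tr}\big(\dot B_\alpha(t)^*\xi_\alpha\big)\,\Big|\,Y\Big].$$
Every $\xi_v$ with $v$ nonempty is $O_*(T^{-1/2})$. We may therefore replace $\dot B(t)$ by $\delta^b$ inside the expectation, and $B(t)$ by $B$ in part 1 of Theorem 3. The errors are $o(T^{-1/2})$ in $L^2$, uniformly in $t$.

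Expand each $\xi_\alpha$ on the left by (13), and then on the right by the adjoint of (13). By Theorem 3, the terms containing $\zeta$ have conditional expectation $o(T^{-1/2})$. By Lemma 3(b), the terms with $|w|=d+1$ or $|w'|=d+1$ have total $L^2$ norm at most $(C\lambda^d+o(1))T^{-1/2}$. The remaining terms form $\mathcal S_d(\delta^b)$.

Conditional expectation is a contraction in $L^2$. Letting $T\to\infty$ and then $d\to\infty$ in (15) shows that the Fisher information $\mathcal I_T(t)$ satisfies
$$\limsup_{T\to\infty}\ \sup_{|t|\le T^{-1/4}}\mathcal I_T(t)/T\le\|\delta^b\|_Q^2.$$

Give $t$ the cosine-squared prior on this interval, whose information is $\pi^2\sqrt T$. The van Trees inequality [23] and (11) bound the Bayes risk for $b^{\mathsf T}(\omega+th)$ from below by
$$\frac{(b^{\mathsf T}h)^2}{\sup_t\mathcal I_T(t)+\pi^2\sqrt T}\ge\frac{b^{\mathsf T}J_\star^{-1}b-o(1)}{T}.$$
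Clipping an estimator to $[-\pi,\pi]\cdot\|b\|_1$ does not increase its risk, so the loss may be assumed bounded. The prior lies in the $\varepsilon$-neighborhood of $\vartheta$ with overwhelming probability. The same bound therefore holds for $\mathcal R_T(\varepsilon)$. ∎

## IV. Efficient DoA Estimation with Projected ESPRIT

The estimator projects the data on both sides before applying ESPRIT. To find the projections we use the following operator. For a tuple $M$ of $m$ matrices of size $K\times K$, let $\mathcal H_M(Y)$ act on pairs $x=(x_1,x_2)$, $x_s\in\mathbb C^{n_s\times K}$, by
$$[\mathcal H_M(Y)x]_s=x_s\Big(\nu_sI+\sum_{l(\alpha)=s}M_\alpha M_\alpha^*\Big)-\sum_{l(\alpha)=s}Y_\alpha x_{\bar s}M_\alpha^*.$$
It is a Hermitian matrix of size $K(n+T)$.

This operator is analogous to the Bethe Hessian [17] and to the matrices of [13], [14]. A grid search over such matrices appears in [13]. Step 1 below is Gaussian data fission [18], and the final averaging plays the role of cross-fitting [19].

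**Algorithm 1 (Projected ESPRIT).**

*Input:* $Y$, $K$ and $\eta\in(0,1)$. Set $\rho=\sqrt{1-\eta}$ and $R=\lceil\eta^{-2}\rceil$. Fix a finite $\eta$-net $\mathcal N$ of $\{M:\|M\|\le1/\eta\}$.

For $\tau=1,\dots,R$:

1. Draw fresh matrices $V_j$ with i.i.d. $\mathcal{CN}(0,1/T)$ entries. Set $Y^+=\rho Y+\sqrt\eta\,V$ and $Y^-=Y-\rho V/\sqrt\eta$.
2. For each $M\in\mathcal N$, take the eigenvectors $(x_1,x_2)$ of $\mathcal H_M(Y^+)$ whose eigenvalues are strictly below the $(K^2+1)$-th smallest. Let $U_s$ be an orthonormal basis of the span of the columns of all the $x_s$.
3. Set $\tilde Y_j=U_1^*Y_j^-U_2$, and let $\tilde Y_{0,K}$ be the best rank-$K$ approximation of $\tilde Y_0$. Let $\omega^0$ and $A^0$ be the phases and eigenvectors of the $K$ eigenvalues of $\tilde Y_1\tilde Y_{0,K}^\dagger$ of largest modulus. Set $S^0=(A^0)^\dagger\tilde Y_0$.
4. From $(\omega^0,A^0,S^0)$, take one Gauss–Newton step for $\sum_j\|\tilde Y_j-A'D(\omega')^jS'\|_F^2$. Let $\hat\omega^{(\tau)}$ be the resulting phases, sorted in $(-\pi,\pi]$. If a step is undefined, set $\hat\omega^{(\tau)}=0$.

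*Output:* $\hat\omega=R^{-1}\sum_\tau\hat\omega^{(\tau)}$.

**Theorem 4 (Efficiency).** *Let Assumption 1 hold, and let $\Theta$ be a compact set of parameters satisfying Assumption 2. Then*
$$\lim_{\eta\to0}\limsup_{T\to\infty}\ \sup_{(\omega,A^*A,P)\in\Theta}\big\|T\,\mathbb E\big[(\hat\omega-\omega)(\hat\omega-\omega)^{\mathsf T}\big]-J_\star^{-1}\big\|=0.$$
*Moreover, there is a sequence $\eta_T\to0$, independent of $\Theta$, along which the supremum tends to zero and $\sqrt T(\hat\omega-\omega)$ is asymptotically normal with mean zero and covariance $J_\star^{-1}$. It can be chosen so that Step 2 uses at most $\log T$ eigendecompositions in total, for large $T$.*

The proof is in Appendix B-C. It shows that the projections replace $(G,P)$ by $(G_\star,P_\star)$, which explains the form of the bound.

**Corollary 1 (Closely spaced DoAs).** *Consider a ULA with unit-norm steering vectors and $\theta_k=\phi_k/N$, where the $\phi_k\in(-m\pi,m\pi)$ are fixed and distinct. Suppose the limiting signal eigenvalues satisfy*
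$$\frac{\ell_1+\dots+\ell_K}{K}>\sqrt{\frac cm}.$$
*Then $\hat\theta=\hat\omega/n$, computed with $\eta_T$, satisfies $N^3\,\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^{\mathsf T}]\to cm^2J_\star^{-1}$.*

*Proof.* Here $\omega_k=\phi_k/m$ and $G_{kk'}\to\int_0^{1/m}e^{\imath(\phi_{k'}-\phi_k)x}dx$. The limit is positive definite and has no zero entry. There is thus a single cluster, and its strength is at least the average of the $\ell_k$. Apply Theorem 4. ∎

For comparison, [1] assumes $\ell_K>\sqrt c$ and gives the error $O(N^{-3/2})$ for $K=2$ and $O(N^{-1-1/(2K)})$ for larger $K$.

## V. Numerical Illustration

The values below are evaluations of the asymptotic formulas, with $m=2$.

*One source.* ESPRIT and G-ESPRIT both return $\arg(\hat u_0^*\hat u_1)$, where $\hat u_0,\hat u_1$ are the halves of the top sample eigenvector. Its squared overlap with the steering vector tends to $g=(1-c/\ell^2)/(1+c/\ell)$ for $\ell>\sqrt c$ [1, Theorem 1], and its orthogonal component has a uniform direction. At $\omega=0$, the real part of $\hat u_0^*\hat u_1$ therefore tends to $g/2$. The imaginary part has asymptotic variance $[2g(1-g)+(1-g)^2]/(4N)$. Hence $\sqrt T(\hat\omega-\omega)$ has asymptotic variance $(g^{-2}-1)/c$. For $c=1$ the comparison is as follows.

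| $\ell$ | $T\cdot$CRB | Optimum (4) | ESPRIT and G-ESPRIT |
|---|---|---|---|
| 0.9 | 4.69 | 49.8 | below their threshold |
| 1.2 | 3.06 | 10.2 | 35.0 |
| 2 | 1.50 | 2.45 | 3.00 |

*Two sources.* Take $c=1$, $P=pI$, and a separation of one tenth of a beamwidth, $\phi_2-\phi_1=\pi/5$. Then $\ell_2\approx0.0164\,p/\sigma^2$, so the condition $\ell_2>\sqrt c$ requires $p/\sigma^2>17.9$ dB. Corollary 1 requires only $p/\sigma^2>-1.5$ dB. This requirement is the same for every smaller fixed separation, although the constant $J_\star^{-1}$ depends on the separation.

## VI. Conclusion

In the proportional regime, the benchmark for DoA estimation by rotational invariance is $J(G_\star,P_\star)^{-1}/T$. It is attainable whenever every cluster has strength above $\sqrt{c/m}$, and consistent estimation fails when some cluster falls below that value. Part of the gap between G-ESPRIT and the CRB is therefore unavoidable, while the subspace separation condition can be dispensed with.

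The results assume Gaussian noise of known variance, nonsingular $P$, and fixed $K$ and $m$. They leave out the boundary case $\kappa_{\mathcal C}=\sqrt\gamma$. Algorithm 1 runs in time polynomial in $N$ and $T$, but its net is exponential in $mK^2$ and the sequence $\eta_T$ is not explicit. A search-free efficient estimator remains to be found.

## Appendix A. Technical Lemmas

**Lemma 2 (Orthogonality).** *For fixed words in any fixed number of independent noise matrices, the following hold.*

*(a) $\Pi_w=O_*(1)$. If $w$ and $w'$ have the same sides, then $\operatorname{tr}(\Pi_w^*\Pi_{w'})=n_{r(w)}\nu_w1_{\{w=w'\}}+O_*(1)$.*

*(b) If $l(w)=l(w')$, then $p_w^*p_{w'}=\nu_w1_{\{w=w'\}}I+O_*(T^{-1/2})$.*

*(c) For nonempty $v,v'$ and bounded deterministic $E,E'$,*
$$T\,\mathbb E\big[\operatorname{tr}(E^*\xi_v)\,\overline{\operatorname{tr}(E'^*\xi_{v'})}\big]=1_{\{v=v'\}}\frac{\nu_v}{\nu_{l(v)}}\operatorname{tr}(E^*E')+O(1/T).$$

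*Proof.* The norm bound follows from $W_j=O_*(1)$. The gradient of the trace of a polynomial, with respect to the standardized Gaussian entries, is $O_*(1)$. By the $L^p$ Gaussian Poincaré inequality, the trace is within $O_*(1)$ of its mean.

Compute the mean by Wick's formula. Crossing pairings contribute $O(1/T)$. By inclusion–exclusion, the subtractions in $\Pi$ remove exactly the pairings that join two adjacent letters of the same factor. A noncrossing pairing with any pair inside a factor has an adjacent pair inside that factor. Only the nested pairing between the two factors survives. It requires $w=w'$ and contributes $n_{r(w)}\nu_w$. This proves (a).

For (b), condition on $W$. The entries are Gaussian quadratic or bilinear forms, with fluctuations $O_*(T^{-1/2})$ and means given by (a).

For (c), apply Wick's formula to the four factors $F$. One pairing gives $\operatorname{tr}(E^*E')\operatorname{tr}(\Pi_{v'}^*\Pi_v)/(n_{l(v)}n_{r(v)})$ when the sides of $v$ and $v'$ agree. The other, when present, is a bounded multiple of $T^{-2}\operatorname{tr}\Pi_v\,\overline{\operatorname{tr}\Pi_{v'}}$. Now use (a). ∎

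**Lemma 3 (Variance of the expansion).** *Under Assumption 2 there are $C$ and $\lambda<1$, locally uniform in the parameters, with the following properties.*

*(a) $\sum_{l(w)=s}\nu_wL_wQ_{r(w)}^2L_w^*=Q_s$, and $\sum_{|w|=a}\nu_w\|L_w\|_F^2\le C\lambda^{2a}$.*

*(b) The sum of the terms of (14) with $|w|=a$ and $|w'|=a'$ has $L^2$ norm at most $(C\lambda^{a+a'}\|\delta\|+o(1))T^{-1/2}$. The same holds if either or both factors $Q$ are replaced by $I$.*

*(c) If $\delta$ satisfies (12), then $\sqrt T\|\mathcal S_d(\delta)\|_{L^2}=\|\delta\|_Q+O(\lambda^d\|\delta\|)+o(1)$.*

*Proof.* (a) The positive map $\mathcal L(H)_s=\nu_s\Gamma_s\Phi_s(H_{\bar s})\Gamma_s$ on pairs of matrices satisfies
$$\mathcal L^a(H)_s=\sum_{l(w)=s,\ |w|=a}\nu_wL_wH_{r(w)}L_w^*.$$
By (10), $\mathcal L(Q)=Q-Q^2\preceq(1-q)Q$, where $q>0$ is the smallest eigenvalue of $Q_1$ and $Q_2$. Hence $\mathcal L^a(I)\preceq q^{-1}(1-q)^aI$, and $\sum_a\mathcal L^a(Q^2)$ telescopes to $Q$.

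(b) For fixed lengths, the word $v=w^*\alpha w'$ determines $(w,\alpha,w')$. Its weight in Lemma 2(c) is $\nu_w\nu_{w'}$, and its coefficient is
$$E_{w,\alpha,w'}=Q_{r(w)}L_w^*\delta_\alpha L_{w'}Q_{r(w')}.$$
The bound follows from (a).

(c) By (b), we may compute the limiting norm with $d=\infty$, at a cost $O(\lambda^d\|\delta\|)$. The series converge absolutely. The squared norm is
$$\sum_v\frac{\nu_v}{\nu_{l(v)}}\Big\|\sum_{v=w^*\alpha w'}E_{w,\alpha,w'}\Big\|_F^2.$$
By (a), the diagonal terms sum to $\sum_\alpha\operatorname{tr}(\delta_\alpha^*Q_{l(\alpha)}\delta_\alpha Q_{r(\alpha)})=\|\delta\|_Q^2$.

A cross term marks two different positions of $v$. Write $v=w^*\alpha u$, where $\alpha$ is the earlier one. The two coefficients are $Q_{r(w)}L_w^*\delta_\alpha M_1$ and $Q_{r(w)}L_w^*B_\alpha M_2$, where $M_1,M_2$ depend only on $u$ and its marked position. Fix these and sum over $w$ and $\alpha$. By (a), the result is
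$$\nu_u\operatorname{tr}\Big(M_2^*\sum_{r(\alpha)=l(u)}B_\alpha^*Q_{l(\alpha)}\delta_\alpha\,M_1\Big),$$
which vanishes by (12). ∎

The last cancellation is the one used for tangent vectors of matrix product states [22].

**Lemma 4 (Lower spectral edge [24], [25]).** *Let $H=H_0+\tilde H$ be Hermitian of size $O(T)$, with $H_0$ deterministic and $\tilde H$ centered Gaussian. Suppose $\|\mathbb E\tilde H^2\|=O(1)$ and the covariance matrix of the entries of $\tilde H$ has norm $O(1/T)$. Then, for any deterministic $\Lambda\succ0$, with overwhelming probability,*
$$\lambda_{\min}(H)\ge\lambda_{\min}\big(H_0-\Lambda^{-1}-\mathbb E[\tilde H\Lambda\tilde H]\big)-o(1).$$

*Proof.* Write $\tilde H=\sum_ig_iH_i$ with independent real standard Gaussians $g_i$. Let $H_{\rm free}=H_0\otimes1+\sum_iH_i\otimes(a_i+a_i^*)$, where the $a_i$ are free creation operators, so that $a_i^*a_{i'}=1_{\{i=i'\}}$.

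The spectrum concentration theorem of [24] states that, with probability at least $1-e^{-t^2}$, the spectrum of $H$ lies within $C(T^{-1/4}\log^{3/4}T+tT^{-1/2})$ of that of $H_{\rm free}$. Take $t=T^{1/4}$. The required bound on $H_{\rm free}$ follows by expanding $M^*M\succeq0$ for $M=\Lambda^{-1/2}\otimes1+\sum_i\Lambda^{1/2}H_i\otimes a_i$. ∎

## Appendix B. Mathematical Proofs

### A. Proof of Lemma 1

In this subsection $(\nu_1,\nu_2)=(\gamma,1)$. We first show that Assumption 2 is equivalent to the open condition
$$\text{there are }H_1,H_2\succ0\text{ with }\Phi_s(H_{\bar s})\succ\nu_sH_s\text{ for }s=1,2.\tag{16}$$

Restrict attention to one cluster, of strength $\kappa$. The maps $\Phi_1$ and $\Phi_2$ are adjoint, so the positive map $\Phi_2\Phi_1$ has spectral radius $\kappa^2$. The Perron–Frobenius theorem for cones gives nonzero $H_s\succeq0$ with $\Phi_s(H_{\bar s})=\kappa H_s$.

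We claim that $H_s\succ0$. Let $\mathcal V_s$ be the range of $H_s$. Then $B_j\mathcal V_2\subseteq\mathcal V_1$ and $B_j^*\mathcal V_1\subseteq\mathcal V_2$, with equality because $B_j$ is invertible. Put $\mathcal V=P^{1/2}\mathcal V_2$. Taking $j=0,1$ gives
$$D\mathcal V=\mathcal V,\qquad D^{-1}G\mathcal V=G\mathcal V,\qquad PG\mathcal V=\mathcal V.$$
Since $D$ has distinct diagonal entries, $\mathcal V$ and $G\mathcal V$ are coordinate subspaces. They have equal dimension, and $G\succ0$ implies $G\mathcal V\cap\mathcal V^\perp=\{0\}$. Thus $G\mathcal V=\mathcal V$, and then $P\mathcal V=\mathcal V$. The cluster is connected, so $\mathcal V$ is the whole space. This proves the claim.

Under Assumption 2, the direct sums over clusters of $H_s/\sqrt{\nu_s}$ satisfy (16). Conversely, (16) passes to the diagonal block of each cluster. There it gives $\Phi_2\Phi_1(H_2)\succ\gamma H_2$, so $\|\Phi_1(H_2)\|_F^2>\gamma\|H_2\|_F^2$ and $\kappa>\sqrt\gamma$.

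Equation (3) says that $Q$ is a fixed point of
$$\mathcal M(Q)_s=\big(I+\nu_s\Phi_s(Q_{\bar s})^{-1}\big)^{-1}.$$
This map is monotone and bounded by $I$. By (16), $\mathcal M(\varepsilon H)\succ\varepsilon H$ for small $\varepsilon$. The iterates from $\varepsilon H$ therefore increase to a positive definite fixed point.

For $0<t<1$ we have $\mathcal M(tQ)\succ t\mathcal M(Q)$. Given positive definite fixed points $Q$ and $Q'$, let $t$ be maximal with $Q'\succeq tQ$. If $t<1$, then $Q'\succeq\mathcal M(tQ)\succ tQ$, a contradiction. By symmetry, $Q=Q'$.

Finally, $\varepsilon H\preceq Q\preceq I$ throughout a neighborhood of the parameters. Compactness and uniqueness give continuity. ∎

### B. Proof of Theorem 2

We use the second moment method, as in [20]. Let $K'=|\mathcal C|$. Write $A=UG^{1/2}$ with $U$ a uniform orthonormal frame. Write the cluster's signals as $\sqrt T\hat P^{1/2}V^*$, where $V$ is a uniform orthonormal frame independent of their sample covariance $\hat P$.

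Condition on $t$, on $\hat P$, and on the responses and signals of all other clusters. The cluster contributes $U_{\mathcal C}\hat B_jV^*$ to $Y_j$, where $U_{\mathcal C}$ is uniform in a space of dimension $n-K+K'$. The shift multiplies $\hat B_j$ by $e^{\imath jt}$, which leaves its strength unchanged. On an event of probability $1-o(1)$, that strength is $\kappa_{\mathcal C}+o(1)$.

Let $\mathbb Q$ be the law with this contribution deleted, and let $\mathsf L$ be the conditional likelihood ratio. On that event,
$$\mathbb E_{\mathbb Q}\mathsf L^2=\mathbb E\exp\Big(2T\Re\sum_j\operatorname{tr}(\hat B_j^*O_1\hat B_jO_2^*)\Big)\le\mathbb E\exp\big(2T(\kappa_{\mathcal C}+o(1))\|O_1\|_F\|O_2\|_F\big).$$
Here $O_1$ and $O_2$ are the overlaps of two independent copies of $U_{\mathcal C}$ and of $V$.

A $K'\times K'$ corner $O$ of a Haar unitary of size $p$ has density proportional to $\det(I-O^*O)^{p-2K'}$ on $\|O\|<1$ [26]. The constant is $\pi^{-K'^2}\prod_{i=1}^{K'}(p-i)!/(p-K'-i)!$. The density is thus at most $(p/\pi)^{K'^2}e^{-(p-2K')\|O\|_F^2}$. Using $2\sqrt{nT}\,xy\le nx^2+Ty^2$ and integrating gives
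$$\mathbb E_{\mathbb Q}\mathsf L^2\le(1-\kappa_{\mathcal C}/\sqrt\gamma)^{-2K'^2}+o(1).$$
Under $\mathbb Q$ the data are independent of $t$, so the event in the theorem has probability at most $Kx/\varepsilon$. The Cauchy–Schwarz inequality completes the proof. ∎

### C. Proof of Theorem 4

Fix $b$. Constants $C,c_0,c_1$ below do not depend on $\eta$ or $d$. The terms $o(\cdot)$ and $O_*(\cdot)$ refer to $T\to\infty$ with $\eta$ and $d$ fixed. All estimates are uniform over $\Theta$.

The law of the output depends on $A$ only through $G$. We may therefore take
$$A=\tilde F_1G^{1/2},\qquad\tilde F_1=F_1(F_1^*F_1)^{-1/2}=F_1+O_*(T^{-1/2}).$$
In one repetition,
$$Y_j^+=\tilde F_1(\rho B_j)F_2^*+W_j^+,\qquad Y_j^-=\tilde F_1B_jF_2^*+W_j^-.$$
The noises $W^+$ and $W^-$ are independent, with entry variances $1/T$ and $1/(\eta T)$.

For small $\eta$, the core $B^+=\rho B$ satisfies Assumption 2 uniformly. In Steps 1–3, the symbols $Q,\Gamma,\Phi,L_w$ refer to $B^+$, and $p_w$ is built from $W^+$. Choose $d$ with $\lambda^d\le\eta$, and put
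$$f_s^d=\sum_{l(w)=s,\ |w|\le d}p_wQ_{r(w)}L_w^*,\qquad\mathcal P_s=U_sU_s^*.$$
Lemmas 2(b) and 3(a) show that, with overwhelming probability,
$$\|f_s^{d*}f_s^d-Q_s\|+\|F_s^*f_s^d-Q_s\|+\|f_s^{d\pm1}-f_s^d\|\le C\eta.\tag{17}$$

**Step 1: a spectral gap.** Apply Lemma 4 to $\mathcal H_{B^+}(W^+)$, with $(\Lambda x)_s=x_s\Lambda_s$ and $\Lambda_s=(I-Q_s/2)/\nu_s$. The deterministic operator in that lemma multiplies $x_s$ on the right by
$$\nu_sI+\Phi_s(I)-\Lambda_s^{-1}-\nu_{\bar s}\Phi_s(\Lambda_{\bar s})=\frac{\nu_s}2Q_s\big[(I-Q_s)^{-1}-(I-Q_s/2)^{-1}\big]\succeq\frac{\nu_s}4Q_s^2.$$
The equality uses (10).

The signal adds an off-diagonal Hermitian perturbation whose blocks have rank at most $K^2$. It therefore has at most $K^2$ negative eigenvalues. Choose $M\in\mathcal N$ within $\eta$ of $B^+$. For small $\eta$, with overwhelming probability,
$$\|\mathcal H_M(Y^+)-\mathcal H_{B^+}(Y^+)\|\le C\eta,$$
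and the $(K^2+1)$-th smallest eigenvalue of $\mathcal H_M(Y^+)$ is at least $c_0>0$.

**Step 2: the subspaces nearly contain $f^d$.** Let $\alpha f$ denote the result of replacing each $p_w$ in $f$ by $p_{\alpha w}$. By definition,
$$f_s^{d+1}=F_sQ_s+\sum_{l(\alpha)=s}(\alpha f_{\bar s}^d)B_\alpha^{+*}\Gamma_s.$$
For $l(\alpha)=s$, (6) and Lemma 2(b) give
$$Y_\alpha^+f_{\bar s}^d=F_sB_\alpha^+Q_{\bar s}+\alpha f_{\bar s}^d+\nu_{\bar s}f_s^{d-1}B_\alpha^+\Gamma_{\bar s}+O_*(T^{-1/2}).$$
Multiply by $B_\alpha^{+*}$, sum over $\alpha$, and use (10):
$$\sum_{l(\alpha)=s}Y_\alpha^+f_{\bar s}^dB_\alpha^{+*}=f_s^{d+1}\Gamma_s^{-1}+f_s^{d-1}\Phi_s(I-Q_{\bar s})+O_*(T^{-1/2}).$$
Since $\Gamma_s^{-1}+\Phi_s(I-Q_{\bar s})=\nu_sI+\Phi_s(I)$, (17) implies $\|\mathcal H_M(Y^+)f^d\|\le C\eta$. By Step 1, $f^d$ is within $C\eta$ of the span of the selected eigenvectors. Hence, with overwhelming probability,
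$$\|(I-\mathcal P_s)f_s^d\|\le C\eta.\tag{18}$$

**Step 3: the subspaces contain nothing more of $F_s$.** Suppose first that $Y^+$ follows the Gaussian model (5). Take $v$ empty in (13) and multiply on the right by $U_s$. The first sum is $f_s^{d*}U_s$. The second has norm at most $C\lambda^d+o_{\mathbb P}(1)$, by Lemmas 2(b) and 3(a). The third is $o_{\mathbb P}(1)$ by part 2 of Theorem 3, since $U_s$ has at most $K^3|\mathcal N|$ columns. Thus, with probability tending to one,
$$\|\mathcal P_s(F_s-f_s^d)\|\le C\eta.\tag{19}$$

In the actual model, the conditional mean of $Y^+$ given $F_1,F_2$ differs by $O_*(T^{-1/2})$ in Frobenius norm. The entry variance is $1/T$, so the two joint laws of $(F_1,F_2,Y^+)$ are contiguous. Also, replacing $W^+$ by $Y^+-F_1B^+F_2^*$ changes $f^d$ by $o_{\mathbb P}(1)$. Hence (19) holds in the actual model too.

Put $\hat F_1=\mathcal P_1\tilde F_1$, $\hat F_2=\mathcal P_2F_2$ and $\hat Q_s=\hat F_s^*\hat F_s$. By (17) and (18), $\|\hat F_s^*f_s^d-Q_s\|\le C\eta$ with overwhelming probability. So the event
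$$\mathcal E=\{c_1I\preceq\hat Q_s\preceq2I,\ s=1,2\}$$
is overwhelming. By (17)–(19) and boundedness of all moments, for each fixed $p$,
$$\|\hat F_s-f_s^d\|_{L^p}+\|\hat Q_s-Q_s\|_{L^p}\le C\eta+o(1).\tag{20}$$
From now on we write $Q^+$ and $L_w^+$ for the quantities attached to $B^+$.

**Step 4: linearization.** The noiseless part of $\tilde Y_j$ is exactly of the form $\tilde AD^j\tilde S$, with the true $D$. On $\mathcal E$, the matrices $\tilde A$ and $\tilde S$ have bounded dimensions, and their $K$ singular values are bounded above and below. The noise $e=(U_1^*W_j^-U_2)_j$ is $O_*(T^{-1/2})$ by independence.

At $e=0$, the matrix in Step 3 of the algorithm is $\tilde AD\tilde A^\dagger$, whose nonzero eigenvalues are simple. The initial fit is therefore within $O(\|e\|)$ of the truth, up to the ordering and scaling of columns. By the argument of Section II-B, the Jacobian of the model has constant rank. The Gauss–Newton step thus returns $\omega$, plus the phase component of the projection of $e$ on the true tangent space, plus $O(\|e\|^2)$. This bound also holds for large $e$, since the output is bounded.

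In the original coordinates, the tangent space is the orthogonal sum of
$$\{(\hat F_1\delta_j\hat F_2^*)_j:\delta\in\mathcal T\}$$
and a space of tuples $(x_1B_j\hat F_2^*+\hat F_1B_jx_2^*)_j$ with $x_s^*\hat F_s=0$. The second summand does not change the phases. On the first, twice the Euclidean inner product is $\langle\cdot,\cdot\rangle_{\hat Q}$.

Let $\hat\delta$ and $\delta^+$ represent $b^{\mathsf T}h(\cdot)$ on $\mathcal T$ for the inner products given by $\hat Q$ and $Q^+$. On $\mathcal E$,
$$b^{\mathsf T}(\hat\omega^{(\tau)}-\omega)=2\Re\sum_j\operatorname{tr}\big(\hat\delta_j^*\hat F_1^*W_j^-\hat F_2\big)+O_*(1/T).$$
On this event $\hat\delta$ is a Lipschitz function of $\hat Q$. The complement of $\mathcal E$ is negligible because the output is bounded. Define
$$\mathcal Z_\tau=2\Re\sum_j\operatorname{tr}\big(\delta_j^{+*}f_1^{d*}W_j^-f_2^d\big).$$
The noise $W^-$ is independent of $(F_1,F_2,W^+)$ and has entry variance $1/(\eta T)$. Hence (17) and (20) give
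$$\sqrt T\,\big\|b^{\mathsf T}(\hat\omega^{(\tau)}-\omega)-\mathcal Z_\tau\big\|_{L^2}\le C\sqrt\eta+o(1),\qquad T\,\mathbb E\mathcal Z_\tau^2\le C/\eta+o(1).\tag{21}$$

**Step 5: averaging.** The definition of $\Pi$ applies to any sequence of real linear combinations of the noise matrices, and it is multilinear. Since $W^-$ is uncorrelated with $W^+$, the product
$$\Pi_{w^*}[W^+]\,W_\alpha^-\,\Pi_{w'}[W^+]$$
is the Wick polynomial of the concatenated sequence. Substitute $W^+=\rho W+\sqrt\eta V$ and $W^-=W-\rho V/\sqrt\eta$. The product becomes $\rho^{|w|+|w'|}\Pi_{w^*\alpha w'}[W]$ plus Wick polynomials that contain a letter from this repetition's $V$.

Accordingly, $\mathcal Z_\tau=\mathcal Z^0+\mathcal Z_\tau'$. The common part $\mathcal Z^0$ is (14) with $(Q,L_w,\delta)$ replaced by $(Q^+,\rho^{|w|}L_w^+,\delta^+)$. The variables $\mathcal Z^0,\mathcal Z_1',\dots,\mathcal Z_R'$ involve disjoint sets of words. Lemma 2(c) and (21) give
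$$T\,\mathbb E\Big(\frac1R\sum_\tau\mathcal Z_\tau'\Big)^2\le\frac C{R\eta}+o(1)\le C\eta+o(1).$$

As $\eta\to0$, each coefficient of $\mathcal Z^0$ converges to the corresponding coefficient of $\mathcal S_d(\delta^b)$, by Lemma 1. The geometric bounds of Lemma 3(b) hold uniformly in $\eta$. Dominated convergence and (21) therefore give
$$\lim_{\eta\to0}\limsup_{T\to\infty}\sqrt T\,\big\|b^{\mathsf T}(\hat\omega-\omega)-\mathcal S_d(\delta^b)\big\|_{L^2}=0,\tag{22}$$
uniformly over $\Theta$. With (11), (15) and polarization in $b$, this proves the first assertion.

Given $W$, the variable $\sqrt T\mathcal S_d(\delta^b)$ is a Hermitian form in the standardized entries of $F_1$ and $F_2$. By Lemma 2(a), its matrix has norm and trace $O_*(T^{-1/2})$, and its squared Frobenius norm is asymptotically deterministic. Lyapunov's theorem gives asymptotic normality, and (22) transfers this to $\hat\omega$ as $\eta\to0$.

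Finally, exhaust the open set of Assumption 2 by compact sets $\Theta_i$, each in the interior of the next. Choose $\eta_i\downarrow0$ and then $T_i\uparrow\infty$ so that two bounds hold on $\Theta_i$ for $T\ge T_i$: the error in the first assertion is at most $1/i$, and so is the bounded-Lipschitz distance to the normal law. Enlarge $T_i$ so that $R|\mathcal N|\le\log T_i$ at $\eta=\eta_i$. Setting $\eta_T=\eta_i$ for $T_i\le T<T_{i+1}$ proves the remaining assertions. ∎
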